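# Critical weight decay of a sigmoidal unit at low training temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gibbs learning of a realizable rule from Gaussian inputs, with unnormalized student vectors, quenched examples and finite inverse temperature $\beta$. Let $\lambda$ be the weight decay coefficient in the Boltzmann exponent. For a single error function unit we prove that the first order transition known from the limit $\beta\to0$ occurs at every $\beta$, and that at low temperature it is governed by the scale $\lambda\sim\ln\beta/\sqrt\beta$. Far below this scale the student–teacher distance jumps by an arbitrarily large factor. If $\lambda$ is small but far above this scale, the distance follows a continuous curve up to a small relative error. For $\lambda=\beta^{-\nu}$, $\nu>1/2$ and large $\beta$, the student length drops from a power of $\beta$ to nearly that of the teacher at $1+\Theta(\sqrt{\ln\beta/\beta})$ examples per weight. With the hyperbolic tangent no such drop occurs for $0<\nu<1$. Error function committee machines of any fixed size have a first order transition at every $\beta$ if $\lambda$ is small enough.

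---

The equilibrium theory of learning regards a trained network as a sample from a Gibbs distribution whose energy is the error on a fixed set of examples [1, 2]. In many calculations for layered networks the lengths of the student vectors are prescribed [3, 4]. Ahr, Biehl and Schlösser [5] replaced this constraint by a weight decay and discovered a first order transition between long and short students, present already in a single sigmoidal unit. They worked in the high temperature limit, where the transition of the single unit ends at a rescaled decay of about $0.006$, and left finite temperatures open. At zero temperature the examples of an invertible unit act as linear equations for the weights (cf. [6]), so one expects the transition to fade on cooling. Here we determine the scale on which this happens.

The closest later work we know is that of Luo and Wong [7]. Their cavity analysis of ground states with *noisy* examples shows discontinuous learning curves and a student that sacrifices some examples to fit the others. We borrow their term, although in our noise-free problem the sacrifice is driven by entropy. Replica results for large committees can be found in [4, 8]. Rigorous free energy formulas exist for Bayes-optimal learning [9] and for the spherical random perceptron [10], and there are variational upper bounds for general nonconvex losses [11]. To our knowledge these works neither establish the transition of [5] at finite temperature nor address its critical decay.

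A student with $K$ hidden units has the output
$$\sigma(\xi)=K^{-1/2}\sum_{j=1}^K g(J_j\cdot\xi/\sqrt N).$$
The teacher output $\tau(\xi)$ has the same form, with orthogonal vectors $B_j$ of length $\sqrt N$. Unless the hyperbolic tangent is mentioned, $g(x)=\operatorname{erf}(x/\sqrt2)$. For $P=\lfloor\alpha KN\rfloor$ independent standard Gaussian inputs $\xi_\mu\in\mathbb R^N$, the partition function is
$$Z=\int dJ\,\exp\Big[-\frac\beta2\sum_{\mu=1}^P\big(\sigma(\xi_\mu)-\tau(\xi_\mu)\big)^2-\lambda\sum_{j=1}^K\big(|J_j|^2-N\big)\Big]. \tag{1}$$
Our $\lambda>0$ and $\alpha\beta$ are the $\tilde\lambda$ and $\tilde\alpha$ of [5]. The limit $N\to\infty$ is always taken first. The order parameter is the squared distance
$$D=\min_\pi\frac1N\sum_j|J_j-B_{\pi(j)}|^2,$$
minimized over permutations. For $K=1$ it equals $Q-2R+1$ in the usual overlaps, and the generalization error $\epsilon_g=\frac12\mathbb E(\sigma-\tau)^2$ is of the order of $\min(D,1)$.

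A set of students is *forbidden* at $\alpha$ if, for some $c>0$, its Gibbs weight is at most $e^{-cN}$ with probability tending to one. An interval $[d_1,d_2]$ with $0<d_1<d_2$ is a *gap* if

- $d_1\le D\le d_2$ is forbidden at every $\alpha>0$,
- $D\le d_2$ is forbidden at small $\alpha$, and $D\ge d_1$ is forbidden at large $\alpha$.

A gap signifies a first order transition. One more example changes any Gibbs weight by a factor of at most $e^{2K\beta}$, so the first property holds simultaneously for all $P$ in a compact range of $\alpha$. As examples are added, some single example therefore carries the median of $D$ across the whole gap. At that point both sides have weights bounded away from zero.

Our results for the single unit are expressed through
$$\Lambda=\frac{\ln(e+\beta)}{\lambda\sqrt{1+\beta}} .$$

**Theorem 1.** *Let $K=1$, with the error function.*

*(i) For every $A>1$ there is $\Lambda_0$ such that, for all $\beta>0$ and $\Lambda\ge\Lambda_0$, there is a gap with $d_2/d_1\ge A$.*

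*(ii) There is an absolute constant $C_0$ with the following property. If $0<\delta<1/4$ and $\Lambda_0(\delta)\le\Lambda\le\exp(\beta^{1/4})$, then*
$$[d_1,d_2]=\Big[\frac{C_0}{\ln\beta},\ \frac{\Lambda^{27/32-\delta}}{\ln\beta}\Big]$$
*is a gap. Writing $\alpha=1+m\sqrt{\ln\Lambda/\beta}$, the set $D\le d_2$ is forbidden for $m\le\sqrt{3/8}-\delta$, and $D\ge d_1$ is forbidden for $m\ge2/3+\delta$.*

For the converse let $\beta>1$, and define $y_1$ by $g(y_1)=1-\beta^{-1/2}$. With a standard Gaussian $y$, put $\kappa=\beta\,g'(\min(|y|,y_1))^2$. Let $r_0(\alpha)>0$ solve
$$2\lambda r_0^2+\alpha\,\mathbb E\frac{\kappa r_0^2}{1+\kappa r_0^2}=1. \tag{2}$$
As $\alpha$ grows, $r_0^2$ decreases continuously from $1/(2\lambda)$ to $0$.

**Theorem 2.** *Let $K=1$. Put $\vartheta=\lambda+\Lambda^{1/3}$ for the error function and $\vartheta=\lambda+(\beta\lambda)^{-1/2}$ for $g=\tanh$. There are absolute constants $c,C>0$ such that, if $\vartheta\le c$, the set $|D/r_0^2-1|\ge C\sqrt\vartheta$ is forbidden at every $\alpha>0$. In particular every gap has $d_2/d_1=1+O(\sqrt\vartheta)$.*

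**Theorem 3.** *For the error function, any $K\ge1$, any $\beta_0>0$ and any $0<d_1<d_2$, there is $\lambda_0>0$ such that $[d_1,d_2]$ is a gap whenever $0<\beta\le\beta_0$ and $\lambda\le\lambda_0$.*

Thus the scale $\ln\beta/\sqrt\beta$ in Theorem 1(i) cannot be enlarged by any diverging factor.

The mechanism is as follows. Fitting an example confines its local field to a narrow interval, at an entropy cost which grows with the length of the student. If the label is close to $\pm1$, the student can instead let the field run into saturation at a small energy cost. The longer the student, the more examples are worth sacrificing. This gives a gain which is convex in the logarithm of the length, and it decides the equilibrium near $\alpha=1$.

We begin with the single unit, for which we bound the weight of a given distance from above and construct two trial states. Comparing these bounds proves Theorems 1 and 2. Networks with arbitrary $K$ are treated last, by an independent argument.

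Let $F$ be the supremum of the numbers $f$ such that $N^{-1}\ln Z\ge f$ with probability tending to one. For every $K$ and $\lambda\le1$,
$$F\ge-\frac K2\ln(1+\alpha\beta)-C_K. \tag{3}$$
To see this, apply Jensen's inequality with a Gaussian trial measure centred at the teacher, of variance $1/(1+\alpha\beta)$ per component. Since $|g'|\le1$, we have $(\sigma-\tau)^2\le\sum_j((J_j-B_j)\cdot\xi)^2/N$. Both terms in the exponent of (1) therefore have trial mean $O(N)$, uniformly in $\alpha$ and $\beta$.

Now let $K=1$, with $\beta$ larger and $\lambda$ smaller than suitable constants. The letters $c,C$ denote positive constants which may change from line to line and depend only on the parameters shown as subscripts. Write $J=(1+\rho)B+v$ with $v\perp B$ and $r^2=|v|^2/N$, so that $D=\rho^2+r^2$. An example consists of the teacher field $y$ and an independent Gaussian vector $\zeta\perp B$. Its Boltzmann factor is $e^{-U_y(z)}$, where
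$$U_y(z)=\frac\beta2\big(g(y+z)-g(y)\big)^2,\qquad z=\rho y+v\cdot\zeta/\sqrt N .$$
We describe its degree of saturation by
$$\eta=\beta^{-1/2},\quad u=1-|g(y)|,\quad s=u/\eta,\quad H=g'(y)/u,\quad k=\beta g'(y)^2=s^2H^2 .$$
Let $h$ be the value of $H$ at $s=1$. Then $k$ increases with $s$, and $\kappa=\max(k,h^2)\le\beta$.

The function $I=g'\circ g^{-1}$ is even, positive and concave on $(-1,1)$, with $I''=-1/I$ for the error function and $I''=-2$ for $\tanh$. In both cases $g'$ is therefore log-concave, and
$$|g''/g'|=|I'|\le I/u=H,\qquad |I''|\le 2I/u^2 . \tag{4}$$
It follows that $H$ increases with $|y|$, so $\kappa\le h^2\max(1,s^2)$.

The two activations differ in $p=\mathbb E\min(1,s^{-2})$. For $\tanh$ we have $\mathbb E u^{-2}<\infty$, so $p\le C/\beta$, and $1\le h\le2$. For the error function $u$ is uniform on $(0,1)$, so $p\le2\eta$. In that case Gaussian tail estimates give $H^2\asymp\ln(e^2/u)$ and $h^2/\ln\beta\to1$. Since $\sqrt u\,\ln(e^2/u)$ increases on $(0,1]$, we also obtain
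$$\mathbb E[k^{-1};s>s_0]=\eta^2\int_{\eta s_0}^1\frac{du}{u^2H^2}\le\frac{C\eta s_0}{k_0}\qquad\text{(error function)}. \tag{5}$$
Here and below $k_0$ and $H_0$ denote values at $s=s_0$.

For the upper bounds we average over the $\zeta_\mu$ and keep the $y_\mu$ fixed. With a standard Gaussian $G$, define
$$M_y=\mathbb E_G\,e^{-U_y(\rho y+rG)},\qquad \Phi(\rho,r)=\tfrac12\ln(2\pi e r^2)-\lambda(2\rho+\rho^2+r^2)+\alpha\,\mathbb E\ln M_y .$$
In polar coordinates the conditional mean of $Z$ has the density
$$e^{o(N)}(2\pi e)^{N/2}r^{N-2}e^{-\lambda N(2\rho+\rho^2+r^2)}\prod_\mu M_{y_\mu}.$$
Since $\ln M_y\in[-2\beta,0]$ is continuous in $(y,\rho,r)$, the law of large numbers holds uniformly on compact sets of $(\rho,r)$. The Gaussian factor controls the rest. Moreover $\Phi$ tends to $-\infty$ at infinity and as $r\to0$. Markov's inequality then gives the criterion we shall use throughout: *a closed set of pairs $(\rho,r)$ on which $\Phi<F$ is forbidden.*

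Lemmas 1–3 hold for both activations. We fix a sufficiently small constant $c_0>0$.

**Lemma 1.** *We have $\Phi<F$ (a) if $\alpha\ge2$ and $C/\beta\le D\le e^{c_0\beta}$, and (b) for every $\alpha$ if $\lambda\ge e^{-c_0\beta/2}$ and $D\ge e^{c_0\beta}$.*

*Proof.* The event $1/10\le|y|\le2$ has probability above $4/5$, and on it $U_y(z)\ge c\beta\min(z^2,1)$. A Gaussian integration and $e^{-x/2}\le(1+x)^{-1/2}$ give $M_y\le C(\beta D)^{-1/2}+e^{-c\beta}$ there. Elsewhere $M_y\le1$. Together with (3) this yields, for $\beta D\ge1$,
$$\Phi-F\le\tfrac12\ln(\beta D)-\tfrac12\lambda D+C(1+\alpha)-\tfrac25\alpha\ln\min(\beta D,e^{2c_0\beta}).$$
In case (a) the right side is at most $\alpha[C-\frac3{20}\ln(\beta D)]$. In case (b) with $\alpha\le2$, the term $\lambda D\ge\sqrt D$ dominates. In case (b) with $\alpha\ge2$, the first two terms sum to at most $\frac12\ln(\beta/\lambda)\le c_0\beta/2$, and the other two to at most $-3c_0\beta/5$. ∎

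The finer estimates compare the unit with a model of quadratic energies $\kappa z^2/2$. Put
$$\theta=\frac{\kappa r^2}{1+\kappa r^2},\qquad \bar\theta(r)=\mathbb E\theta,\qquad L=\max\big(0,\ln(h^2r^2)\big),$$
$$\Gamma(r)=\tfrac12\ln(2\pi er^2)-\lambda r^2-\tfrac\alpha2\,\mathbb E\ln(1+\kappa r^2).$$
The function $\Gamma$ is strictly concave in $\ln r$ and is maximal at the solution $r_0$ of (2). To keep track of $\rho$ we use $\chi=\min\big(1,\rho^2/(r^2+\eta^2)\big)$ and
$$(\Delta,e_0)=\begin{cases}\big(\alpha\chi,\ \lambda^2(r^2+\eta^2)\big)&\alpha\ge1/2,\\ \big(\lambda\rho^2,\ \lambda\big)&\alpha<1/2.\end{cases}$$

**Lemma 2.** *For $0<\varepsilon\le1/4$ and $r^2\le e^{c_0\beta}$,*
$$\Phi\le\Gamma(r)+\alpha\Omega+C_\varepsilon\,\alpha p\,\bar\theta(r)+Ce_0-c\Delta,\qquad \Omega=\tfrac12\mathbb E\big(L-(1-2\varepsilon)s^2\big)_+ . \tag{6}$$
*Here $\Omega\le p\bar\theta(1+L^2)$. For the error function also $\Omega\le\eta L^{3/2}/(3\sqrt{1-2\varepsilon})$.*

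*Proof.* We first show that for all $y,\rho,r$,
$$\ln M_y+\tfrac12\ln(1+\kappa r^2)\le C_\varepsilon\theta\min(1,s^{-2})+\tfrac12\big(L-(1-2\varepsilon)s^2\big)_+ . \tag{7}$$
For $s<1$ this follows from $M_y\le1$ and $\ln(1+h^2r^2)\le C\theta+(L-1)_+$.

Let $s\ge1$ and $b=\sqrt k\,r$. Take an independent variable $X>0$ with $\Pr(X>x)=e^{-x^2/2}$. Then $e^{-U_y(z)}$ is the probability that $z$ lies in the interval where $|g(y+z)-g(y)|<\eta X$.

By (4), $|(g^{-1})'''|\le4/(Iu^2)$. Within distance $(1-\varepsilon)u$ of $g(y)$, concavity shows that $I$ and $u$ keep at least a fraction $\varepsilon$ of their values. For $X\le(1-\varepsilon)s$, Taylor's formula therefore bounds the half-width of the interval by $k^{-1/2}X(1+C_\varepsilon X^2/s^2)$. An interval of given width has the largest Gaussian measure when it is centred, so
$$M_y\le\Pr\big(b|G|\le X\big)+\Pr\big(X<b|G|\le X+C_\varepsilon X^3/s^2\big)+\Pr\big(b|G|>X>(1-\varepsilon)s\big).$$
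The first term equals $(1+b^2)^{-1/2}$. The second is at most
$$\frac{C_\varepsilon}{s^2b}\,\mathbb E\big[X^3e^{-X^2/(2b^2)}\big]\le \frac{C_\varepsilon\theta^2}{s^2\sqrt{1+b^2}}.$$
The third is at most $C\theta e^{-(1-\varepsilon)^2s^2/2}$. Using $\sqrt{1+b^2}\le2se^{L/2}$, we find
$$\sqrt{1+b^2}\,M_y\le1+C_\varepsilon\theta s^{-2}\big(1+e^{(L-(1-2\varepsilon)s^2)/2}\big),$$
which implies (7).

For $1\le|y|\le2$ we extract a penalty for $\rho\ne0$. Here $k\asymp s^2\asymp\beta$, and the last term of (7) vanishes because $c_0$ is small. Choose a constant $z_0$ such that $U_y''\ge k/2$ on $[-z_0,z_0]$. On this interval $|U_y(z)-U_y(-z)|\le Ck|z|^3$, and outside it $U_y\ge c\beta$. Let
$$\tilde M(a)=\mathbb E_G\big[e^{-U_y(a+rG)};\,|a+rG|\le z_0\big],$$
and let $\langle\cdot\rangle_a$ be the corresponding tilted law of $z=a+rG$. Its potential has second derivative at least $1/t$, where $t=(k/2+r^{-2})^{-1}$. Such a law has variance at most $t$ [12]. Hence
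$$(\ln\tilde M)''\le t/r^4-1/r^2=-k/(2+b^2).$$

At $a=0$ the potential is minimal at $z=0$, and two integrations by parts give $\langle z^4\rangle_0\le3t^2$. Pairing $z$ with $-z$ then gives $|\langle z\rangle_0|\le Ckt^2$, so that
$$|(\ln\tilde M)'(0)|=|\langle z\rangle_0|/r^2\le C\theta/(1+b^2).$$
Bounding $\tilde M(0)$ by (7) at $\rho=0$, $\varepsilon=1/4$, and completing the square, we obtain
$$\sqrt{1+b^2}\,\tilde M(a)\le\exp\Big[C\eta^2\theta-\frac{ka^2}{8(1+b^2)}\Big].$$
At $a=\rho y$ the omitted part of $M_y$ is at most $Ce^{-c\beta}\min(1,a^2+r^2)\le Ce^{-c\beta}(\theta+\chi)$. Since $c_0$ is small, it is at most $\eta^2(\theta+\chi)$ after multiplication by $\sqrt{1+b^2}$. For these $y$ the right side of (7) may thus be replaced by $C\theta s^{-2}-c\chi$.

We now average over $y$. Since $\theta$ increases and $\min(1,s^{-2})$ decreases with $s$, the mean of their product is at most $p\bar\theta$. For $\alpha\ge1/2$,
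$$-\lambda(2\rho+\rho^2)\le\lambda\min(1,2|\rho|)\le Ce_0+\tfrac12c\alpha\chi .$$
For $\alpha<1/2$ we use $-\lambda(2\rho+\rho^2)\le2\lambda-\lambda\rho^2/2$. This proves (6).

The first bound on $\Omega$ follows from $(L-s^2/2)_+\le\min(L,L^2/s^2)$ and from $\bar\theta\ge1/2$ when $L>0$. The second follows by integration, because $s$ has the constant density $\eta$. ∎

For the lower bounds we restrict (1) to $|\rho|\le1/N$ and then set $\rho=0$. This costs only $O(\ln N)$ in $\ln Z$. The first trial state fits all examples.

**Lemma 3.** $F\ge\Gamma(r_0)-C\alpha p\,\bar\theta(r_0)$.

*Proof.* Log-concavity of $g'$ and (4) give two estimates:
$$U_y(z)\le\frac k2\Big(\frac{e^{\omega z}-1}{\omega}\Big)^2,\quad \omega=\frac{g''(y)}{g'(y)};\qquad U_y(z)\le\frac{k_0}2z^2e^{2H_0|z|}\quad\text{if }s\le s_0 . \tag{8}$$
Let $z$ be a centred Gaussian of variance $t\le1/\kappa$. For $s\ge1$ we have $\omega^2t\le\kappa t/s^2\le1$, and $\mathbb E(e^{\omega z}-1)^2\le\omega^2t(1+C\omega^2t)$. For $s<1$ we use the second estimate with $s_0=1$. In both cases
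$$\mathbb E\big[U_y(z)-\kappa z^2/2\big]\le C\kappa t\min(1,s^{-2}). \tag{9}$$

Take $v$ to be a centred Gaussian with inverse covariance $\mathsf A=2\lambda+N^{-1}\sum_\mu\kappa_\mu\zeta_\mu\zeta_\mu^\top$. The weights $\kappa_\mu$ are bounded and independent of the $\zeta_\mu$. By the Marchenko–Pastur theorem [13], $N^{-1}\operatorname{tr}\mathsf A^{-1}$ converges to the solution $r_0^2$ of (2). Integrating this relation in $\lambda$ from infinity gives
$$N^{-1}\ln\int e^{-v\cdot\mathsf Av/2}\,dv\to\Gamma(r_0).$$
Let $t_\mu$ be the trial variance of $z_\mu$. The Sherman–Morrison formula and concentration of Gaussian quadratic forms show that $t_\mu-r_0^2/(1+\kappa_\mu r_0^2)\to0$ in probability, uniformly in $\mu$. Jensen's inequality and (9) give $F\ge\Gamma(r_0)-C\alpha\,\mathbb E[\theta\min(1,s^{-2})]$, with $\theta$ taken at $r_0$. As before, the last mean is at most $p\bar\theta(r_0)$. ∎

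The second trial state sacrifices the examples with $s<s_0$, and asks only that their fields move towards saturation. We need a consequence of Gardner's formula, which is a theorem [14]: if $n'/d\to a<2$, the intersection of $n'$ independent, uniformly oriented half-spaces through the origin of $\mathbb R^d$ contains a fraction at least $e^{-C_ad}$ of the sphere, with probability tending to one.

**Lemma 4.** *For the error function let $1\le s_0<1/\eta$, $n=\alpha\eta s_0$ and $\gamma=1-\alpha+n$. If $n\le a\gamma$ with $0<a<2$, then for every $r\ge1/h$,*
$$F\ge\Gamma(r)+n\Big(\frac L2-\frac{s_0^2}6\Big)-C_a\gamma-\frac{C\lambda}{h^2}. \tag{10}$$

*Proof.* There are $(n+o(1))N$ sacrificed examples. Let $\mathsf T$ be the matrix whose rows are the $\zeta_\mu$ of the retained ones. Its kernel in $B^\perp$ has dimension $d=(\gamma+o(1))N$. Write $v=v_1+v_2$, with $v_1$ in the row space and $v_2$ in the kernel.

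We use the retained fields $z=\mathsf Tv_1/\sqrt N$ as coordinates for $v_1$. By Gram–Schmidt, $\det\mathsf{TT}^\top$ is a product of independent $\chi^2$ variables with $d+1,\dots,N-1$ degrees of freedom. The Jacobian therefore contributes
$$-\tfrac12\int_\gamma^1\ln x\,dx=\tfrac12(1-\gamma+\gamma\ln\gamma)$$
to $N^{-1}\ln Z$.

We restrict $v_2$ by $|v_2|^2\le Nr^2$ and by $y_\mu\,\zeta_\mu\cdot v_2\ge0$ for every sacrificed example. These half-spaces are independent and uniformly oriented in the kernel. The volume of the region thus contributes at least $\frac\gamma2\ln(2\pi er^2/\gamma)-C_a\gamma$. Throughout the region, monotonicity of $g$ gives for each sacrificed example
$$U_{y_\mu}(z_\mu)\le\tfrac12s_\mu^2+U_{y_\mu}(z_\mu'),\qquad z'_\mu=\zeta_\mu\cdot v_1/\sqrt N .$$
The terms $s_\mu^2/2$ add up to $(ns_0^2/6+o(1))N$.

Next we apply Jensen's inequality, with the retained fields independent centred Gaussians of variances $1/k_\mu$. Their normalization contributes $\frac\alpha2\mathbb E[\ln(2\pi/k);s>s_0]$. By (9) their nonlinearity costs at most $C\alpha\eta/s_0\le Cn$ per weight.

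Each diagonal element of $(\mathsf{TT}^\top)^{-1}$ is the inverse of a $\chi^2_{d+1}$ variable. By (5), the trial mean of $|v_1|^2/N=z\cdot(\mathsf{TT}^\top)^{-1}z$ therefore converges to
$$r_1^2=\frac\alpha\gamma\,\mathbb E[k^{-1};s>s_0]\le \frac C{k_0}\le \frac C{h^2}.$$
Because $\gamma>0$, the smallest singular value of $\mathsf T/\sqrt N$ stays away from zero. The trial covariance of $v_1$ thus has bounded norm, and it is independent of the sacrificed $\zeta_\mu$. Hence the trial variances of all the $z'_\mu$ converge uniformly to $r_1^2$. By (8) and $H_0^2\le k_0$, each $U_{y_\mu}(z'_\mu)$ has trial mean at most $C$. The weight decay costs at most $\lambda(r^2+r_1^2)$ per weight.

The Jacobian, the volume and the normalization sum to at least
$$\tfrac12\ln(2\pi er^2)-\tfrac\alpha2\mathbb E[\ln(kr^2);s>s_0]-C_a\gamma\ \ge\ \Gamma(r)+\lambda r^2+\tfrac12nL-C_a\gamma,$$
where we used $\kappa\ge h^2$ on the sacrificed examples. Subtracting the costs and using $n\le2\gamma$ gives (10). ∎

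We can now establish the transition.

*Proof of Theorem 1.* Fix $0<\delta<1/4$, and let $\ell$ be a large number with $\ell\le\min(\ln\Lambda,\beta^{1/4})$. We first show that
$$e^{\delta\ell}\le D\ln\beta\le e^{(x_*-\delta)\ell},\qquad x_*=27/32, \tag{11}$$
is forbidden at every $\alpha$. Lemma 1(a) covers $\alpha\ge2$. For $\alpha\le2$ put
$$\alpha=1+m\eta\sqrt\ell,\qquad L=x\ell,\qquad V=\eta\ell^{3/2}\le\beta^{-1/8},\qquad m_0=\sqrt{3/8}.$$
In this proof $o(1)$ denotes a quantity which becomes arbitrarily small if we choose first $\varepsilon$ small and then $\ell$ large, uniformly in the other parameters.

With $\Gamma_*=\frac12\ln(2\pi e/h^2)-\frac\alpha2\mathbb E\ln(\kappa/h^2)$ we have the identity
$$\Gamma(r)=\Gamma_*-(\alpha-1)\ln(hr)-\lambda r^2-\tfrac\alpha2\,\mathbb E\ln\Big(1+\frac1{\kappa r^2}\Big). \tag{12}$$
For $hr\ge1$ the last term is $O(\eta)$, because (5) gives $h^2\mathbb E\kappa^{-1}\le C\eta$. In the same range $\lambda r^2\asymp\eta e^L/\Lambda$.

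Lemma 3 yields $F\ge\Gamma(1/h)-C\eta\ge\Gamma_*-C\eta$. For $m\le m_0$ we also apply Lemma 4, with $L=\ell$ and $s_0=(2m_0+\varepsilon)\sqrt\ell$. This is admissible, since $\gamma>0$ and $n/\gamma\le(2m_0+\varepsilon)/(m_0+\varepsilon)<2$. As $m_0-(2m_0)^3/6=m_0/2$, the two bounds combine to
$$F\ge\Gamma_*+V\big[\tfrac12(m_0-m)_+-o(1)(1+|m|)\big]. \tag{13}$$
For $hr\ge1$ and $x\le2$, Lemma 2 and (12) give
$$\Phi\le\Gamma_*+V\big[\tfrac13x^{3/2}-\tfrac12mx+o(1)(1+|m|)\big]. \tag{14}$$
The term $Ce_0$ has been absorbed here. For $\alpha\ge1/2$ it is at most $\lambda r^2/2+\eta$. For $\alpha<1/2$ it is bounded, while $|m|V\ge\ell/2$.

Since $\sqrt{x_*}=3m_0/2$, the main terms in the brackets of (13) and (14) differ by
$$\tfrac13x\big(\sqrt{x_*}-\sqrt x\big)+\tfrac12\big[(m_0-m)_+-x(m_0-m)\big]. \tag{15}$$
We deduce that $\Phi<F$ in three regions.

(A) *All $m$, with $\delta/2\le x\le x_*-\delta/2$.* Here (15) is at least $c_\delta(1+|m|)$.

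(B) *$m\le m_0-\delta$, with $x\le x_*$.* For $hr\ge1$, (15) is again at least $c_\delta(1+|m|)$. For $hr<1$, keep only $s\le\sqrt\ell$ in the last term of (12). There $\kappa\le h^2\ell$, and since $\alpha-1\le\alpha\eta\sqrt\ell$ we get
$$\Gamma(r)\le\Gamma_*+\eta\sqrt\ell\,\ln\ell=\Gamma_*+o(1)V.$$
Now (6), with $\Omega=0$, and (13) give $\Phi<F$.

(C) *$\alpha\ge1/2$, with $x\le1$ and $\rho^2\ge r^2+\eta^2$.* Here $\Delta\ge1/2$, so Lemmas 2 and 3 give $\Phi-F\le CV-c<0$.

If $\alpha<1/2$, the set (11) lies in (B). Otherwise each of its points either lies in (C), or has $r^2\le D\le2r^2+\eta^2$ and lies in (A). So (11) is forbidden at every $\alpha$.

By (B), all smaller $D$ are forbidden for $\alpha<1/2$. All larger $D$ are forbidden at large $\alpha$, by (18) below. Hence (11) defines a gap. To obtain (i), take $\delta=1/8$ and a large constant $\ell$ depending on $A$. This settles $\beta\ge\ell^4$, and Theorem 3 settles $\beta\le\ell^4$.

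For (ii), let $\ell$ run from an absolute constant to $\ln\Lambda$, with $\delta=1/8$. Add the interval (11) for the given $\delta$ and $\ell=\ln\Lambda$. Finitely many of these overlapping intervals cover $[d_1,d_2]$, which is therefore a gap. From now on $\ell=\ln\Lambda$. The claim for $m\le m_0-\delta$ is (B).

Let $m\ge2/3+\delta$. By Lemma 1 we may assume $\alpha\le2$ and $D\le e^{c_0\beta}$. For $\delta/2\le x\le1+\delta$, the bracket in (14) is at most $-c_\delta(1+m)$. For $x\ge1+\delta$, (6) and (12) give
$$\Phi\le\Gamma_*+CVx^{3/2}-c\eta e^{(x-1)\ell}.$$
In both cases $\Phi<\Gamma_*-C\eta\le F$. Together with (C), this forbids $D\ge\Lambda^\delta/\ln\beta$. The gap extends the conclusion to $D\ge d_1$. ∎

For stronger decay, the curvature of $\Gamma$ outweighs all the corrections.

*Proof of Theorem 2.* Small $\vartheta$ implies that $\beta$ is large and that $1/\beta\le\lambda\le\vartheta$. By Lemma 1 we may assume $D\le e^{c_0\beta}$, and $D\le C/\beta$ if $\alpha\ge2$. For $\alpha\ge2$, equation (2) gives $\bar\theta(r_0)\le1/2$, so $r_0^2\le C/\beta$ as well.

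The curvature
$$\Xi(r)=-\frac{d^2\Gamma}{d(\ln r)^2}=4\lambda r^2+2\alpha\,\mathbb E[\theta(1-\theta)]$$
satisfies $|d\ln\Xi/d\ln r|\le2$ and $\Xi(r_0)\le2$. Integrating twice from $r_0$, we obtain
$$\Gamma(r_0)-\Gamma(r)\ge c\,\big[\Xi(r)+\Xi(r_0)\big]\min\big(1,\ln^2(r/r_0)\big). \tag{16}$$
We claim that for all $r$ under consideration, including $r_0$,
$$\alpha p\,\bar\theta(r)(1+L^2)\le C\vartheta\,\Xi(r). \tag{17}$$
If $r^2\le C/\beta$, then $L=0$ and $1-\theta\ge c$, so (17) follows from $p\le C\vartheta$. Otherwise $\alpha\le2$, and it suffices to show
$$p(1+L^2)\le C\vartheta\big(\lambda r^2+\mathbb E[\theta(1-\theta)]\big).$$
For $hr\ge1$ this follows from $1+L^2\le Ch^2r^2$ and $ph^2/\lambda\le C\vartheta$. There remains the range $C/\beta\le r^2\le h^{-2}$.

For the error function, $kr^2=1$ at some $s_*\ge1/(hr)$. The function $\sqrt k$ is concave in $s$ and vanishes at $0$, so $\kappa r^2\in[1/4,1]$ on $[s_*/2,s_*]$. Therefore
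$$\lambda r^2+\mathbb E[\theta(1-\theta)]\ge c\eta\Big(\frac{h^2r^2}\Lambda+\frac1{hr}\Big)\ge cp\,\Lambda^{-1/3}.$$
For $\tanh$, the examples with $|y|\le1$ give
$$\lambda r^2+\mathbb E[\theta(1-\theta)]\ge\lambda r^2+\frac c{\beta r^2}\ge cp\sqrt{\beta\lambda}.$$
This proves (17).

We also have $e_0\le\lambda[\Xi(r)+\Xi(r_0)]$. Indeed, (2) gives $\Xi(r_0)\ge1$ if $\alpha<1/2$ or $r_0\le\eta$, and otherwise $\Xi(r_0)\ge4\lambda\eta^2$. Lemma 2 with $\varepsilon=1/4$, Lemma 3, (16) and (17) now combine to
$$\Phi-F\le\big[\Xi(r)+\Xi(r_0)\big]\Big[C\vartheta-c\min\big(1,\ln^2(r/r_0)\big)\Big]-c\Delta .$$
Thus $\Phi<F$ unless $|\ln(r/r_0)|\le C\sqrt\vartheta$ and $\Delta\le C\vartheta$.

By (2), $r_0^2\ge1/(4\lambda)$ for $\alpha<1/2$, and $r_0^2\ge\eta^2/(2\alpha)$ for $\alpha\ge1/2$. In both cases the two conditions imply $\rho^2\le C\vartheta r_0^2$, and hence $|D/r_0^2-1|\le C\sqrt\vartheta$. The statement on gaps follows because $r_0^2$ takes every value in $(0,1/(2\lambda))$. ∎

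We finally turn to networks with arbitrary $K$. No assumption of site symmetry is needed.

*Proof of Theorem 3.* Constants may now depend on $K,\beta_0,d_1,d_2$, and we take $\lambda\le1$. Put $w_j=J_j/\sqrt{N+|J_j|^2}$ and $b_j=B_j/\sqrt{2N}$. The generalization error is [5]
$$\epsilon_g=\frac1{\pi K}\sum_{i,j}\big[\arcsin(w_i\cdot w_j)-2\arcsin(w_i\cdot b_j)+\arcsin(b_i\cdot b_j)\big].$$
Each term of the arcsine series contributes a squared tensor norm with a nonnegative coefficient. The cubic term gives
$$\epsilon_g\ge\frac1{6\pi K}\Big\|\sum_jw_j^{\otimes3}-\sum_jb_j^{\otimes3}\Big\|^2 .$$
Suppose the right side vanishes. Contracting two indices shows that the $w_j$ form a basis of the span of the $b_j$. On this span, the Hessian determinants of the two cubic forms are nonzero multiples of $\prod_j(w_j\cdot x)$ and $\prod_j(b_j\cdot x)$. By unique factorization the $w_j$ are multiples of the $b_j$ up to order, and comparison of coefficients makes them equal.

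All the vectors can be placed in the closed unit ball of $\mathbb R^{2K}$. By compactness, $\epsilon_g\ge c$ on $D\ge d_1$, uniformly in $N$.

The error on one example is at most $2K$. For $\beta\le\beta_0$ its mean Boltzmann factor is therefore at most $1-c\beta\epsilon_g$. The restricted partition functions then satisfy
$$\mathbb EZ(D\ge d_1)\le e^{N(C-c\alpha\beta)}\lambda^{-KN/2},\qquad \mathbb EZ(d_1\le D\le d_2)\le e^{N(C-c\alpha\beta)}, \tag{18}$$
where we used that $D\le d_2$ has volume at most $e^{CN}$. By (3) and Markov's inequality, $D\ge d_1$ is forbidden at large $\alpha$ for every $\lambda\le1$. Likewise $d_1\le D\le d_2$ is forbidden for $\alpha\beta\ge a_0$, with $a_0$ independent of $\lambda$.

For $\alpha\beta\le a_0$, boundedness of the error gives $F\ge\frac K2\ln(\pi/\lambda)-2K^2a_0$, whereas $Z(D\le d_2)\le e^{CN}$. For small $\lambda$ the whole set $D\le d_2$ is therefore forbidden in this range. ∎

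To summarize, the transition found in [5] persists with quenched examples at every finite temperature, for error function committees of any fixed size and sufficiently weak decay. For the single unit at low temperature and small $\lambda$, the critical scale is $\ln\beta/\sqrt\beta$. Along $\lambda=\beta^{-\nu}$ with $0<\nu<1/2$, the relative size of any jump tends to zero as $\beta\to\infty$. For $\nu>1/2$, $Q$ falls from a power of $\beta$ to $1+o(1)$, and $\epsilon_g$ falls from order one to $O(1/\ln\beta)$. This happens where $\alpha-1$ lies between $0.61$ and $0.67$ times $\sqrt{(\nu-1/2)\ln\beta/\beta}$. For $1/2<\nu<1$ the hyperbolic tangent shows no such jump, so the two activations, usually regarded as interchangeable, have different phase diagrams at low temperature.

Several questions remain open. Theorem 2 does not exclude jumps of relative size below $C\sqrt\vartheta$, so it fixes the order of the critical decay but not an exact end point of the transition line. We have not determined the constant between $\sqrt{3/8}$ and $2/3$, nor the critical scale for $\tanh$ or for $K\ge2$.

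## References

[1] Seung H S, Sompolinsky H and Tishby N 1992 *Phys. Rev.* A **45** 6056

[2] Watkin T L H, Rau A and Biehl M 1993 *Rev. Mod. Phys.* **65** 499

[3] Biehl M, Schlösser E and Ahr M 1998 *Europhys. Lett.* **44** 261

[4] Ahr M, Biehl M and Urbanczik R 1998 Statistical physics and practical training of soft-committee machines, arXiv:cond-mat/9812197

[5] Ahr M, Biehl M and Schlösser E 1999 Weight decay induced phase transitions in multilayer neural networks, arXiv:cond-mat/9901179

[6] Bös S, Kinzel W and Opper M 1993 *Phys. Rev.* E **47** 1384

[7] Luo P and Wong K Y M 2000 Sacrificial learning in nonlinear perceptrons, arXiv:cond-mat/0006206; 2001 The cavity approach to noisy learning in nonlinear perceptrons, arXiv:cond-mat/0107405

[8] Pérez Ortiz R, Nwemadji G, Barbier J, Gerace F, Ingrosso A, Lauditi C and Malatesta E M 2025 Generalization performance of narrow one-hidden layer networks in the teacher-student setting, arXiv:2507.00629

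[9] Barbier J, Krzakala F, Macris N, Miolane L and Zdeborová L 2019 *Proc. Natl Acad. Sci. USA* **116** 5451

[10] OpenAI 2026 The free energy of the spherical random perceptron, preprint, github.com/openai/math

[11] Camilli F, Contucci P, Gerace F and Mingione E 2026 Free energy of single-layer neural networks: general bounds beyond convexity and an exact Gaussian-mixture formula, arXiv:2612.04281

[12] Brascamp H J and Lieb E H 1976 *J. Funct. Anal.* **22** 366

[13] Marchenko V A and Pastur L A 1967 *Math. USSR Sb.* **1** 457; Silverstein J W and Bai Z D 1995 *J. Multivariate Anal.* **54** 175

[14] Gardner E 1988 *J. Phys. A: Math. Gen.* **21** 257; Shcherbina M and Tirozzi B 2003 *Commun. Math. Phys.* **234** 383; Talagrand M 2011 *Mean Field Models for Spin Glasses* vol II (Berlin: Springer) ch 8
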